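\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Radius-Free Bounds for the Triangle Algorithm for Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The {\it Triangle Algorithm} of Kalantari, Lau and Zhang solves a real linear system $Ax=b$ by testing if $b$ lies in the image under $A$ of a Euclidean ball. Its known norm bounds and condition-free iteration bounds require the ball to be small. We ask if the radius really matters, and answer by means of a distance duality in the solution space. Whatever the radius, each iterate after the starting point $0$ is closer than the origin to every vector whose residual is no larger. Its norm is therefore less than twice the least norm of such a vector, and the factor $2$ is best possible. For every initial radius, the worst-case residual after $k$ steps, over systems with $\|A\|\le 1$ and a solution of norm at most $R$, is $\Theta(R/\sqrt k)$ with absolute constants. The duality extends to the Frank--Wolfe method with short steps, started at the center $0$ of a Euclidean ball, for any convex $f$ with $L$-Lipschitz gradient. It gives the diameter-free bound $f(x_k)-f(z)\le 4L\|z\|^2/(k+3)$ for every feasible $z$. Our lower bound uses $2\times2$ systems that depend on $k$. It also shows that the worst-case rate $O(1/k)$ of Frank--Wolfe with exact line search cannot be improved for convex quadratics on a disk.
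\end{abstract}

\section{Introduction}
When a linear system $Ax=b$ is singular, ill-conditioned or affected by noise, a small residual does not by itself make a good approximate solution. One also wants a small norm, see e.g. Hansen \cite{Hansen}. For a tolerance $\varepsilon$ the natural benchmark is
\[
r_*(\varepsilon)=\min\{\|z\| : \|Az-b\|\le\varepsilon\}.
\]
It can be far smaller than the norm of the minimum-norm least-squares solution $x_*$.

Kalantari, Lau and Zhang \cite{KLZ} control the norm geometrically. They apply the Triangle Algorithm \cite{Kal15} to the ellipsoid $C_{A,r}=\{Ax:\|x\|\le r\}$, and increase $r$ whenever a {\it witness} proves that $b\notin C_{A,r}$. If $b\in C_{A,r}$, they obtain a vector of norm at most $r$ and residual at most $\varepsilon$ in $O(r^2\|A\|^2/\varepsilon^2)$ iterations. If the system is solvable and the initial radius is below $\|x_*\|$, the norm is at most $2\|x_*\|$. Kalantari \cite{Kal23} lets the radius grow from zero and obtains $O(\|A\|^2\|x_*\|^2/\varepsilon^2)$ iterations for solvable systems. Harchaoui, Juditsky and Nemirovski \cite{HJN} had earlier treated norm minimization by a related method whose radii stay below the optimal one. In all these results the iterates are small because the ball is small. Yet \cite{KLZ} also points out that a larger ball places $b$ deeper inside the ellipsoid, which improves a linear convergence bound. This raises a question: {\it what is lost, and what is gained, if the radius is too large?}

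The question also concerns the Frank--Wolfe method \cite{FW}, since a step of the Triangle Algorithm is a Frank--Wolfe step with exact line search for $\frac12\|Ax-b\|^2$ on the ball. For a convex function with $L$-Lipschitz gradient on a set of diameter $D$, the standard error bound is $2LD^2/(k+2)$, see Jaggi \cite{Jaggi}. Garber and Wolf \cite{GW}, Richt\'arik, Gruntkowska and Li \cite{RGL}, and Li, Condat and Richt\'arik \cite{LCR} remove the diameter by changing the subproblem solved in each step. When both the function and the set are strongly convex, Garber and Hazan \cite{GH} prove the rate $O(1/k^2)$, and lower bounds of this order are due to Halbey et al. \cite{Halbey} and Grimmer and Liu \cite{GL}. For functions that are only convex, \cite{Halbey} lists the gap between $O(1/k)$ and $\Omega(1/k^2)$ on strongly convex sets as open.

In this article we show that, for bounds that do not involve the conditioning of $A$, a large radius neither costs nor gains more than a constant factor. The reason is that witnesses appear a second time, in the space of solutions. Our main results are as follows.
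\begin{itemize}
\item Each iterate $x_k$, $k\ge1$, of the Triangle Algorithm is a witness that separates the origin from $\{z:\|Az-b\|\le\|Ax_k-b\|\}$. If the algorithm is stopped at residual $\varepsilon$, its output has norm less than $2r_*(\varepsilon)$, for every initial radius, and comes with a certificate of this fact.
\item For every initial radius, the worst-case residual after $k$ steps, over systems with $\|A\|\le1$ and a solution of norm at most $R$, is $\Theta(R/\sqrt k)$. The lower bound closes the gap in \cite{Halbey} for exact line search, where the worst-case objective may depend on $k$.
\item The unmodified Frank--Wolfe method with short steps, started at the center of a Euclidean ball, has an $O(1/k)$ bound for smooth convex functions in which the diameter does not appear.
\end{itemize}
For gradient and proximal steps, inequalities of witness type are classical, see G\"uler \cite{Guler} and Burachik et al. \cite{BGIS}, and they are used to compare gradient descent with regularization, see e.g. \cite{JDST}. They are proved by showing that each step approaches every better point. A Frank--Wolfe step on a ball is a gradient step combined with a contraction toward the center \cite{XL}, and the contraction, which vanishes as $r\to\infty$ \cite{LKTJ}, can move away from better points. We control its effect by applying the induction hypothesis to the next iterate.

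Section \ref{sec2} recalls the algorithm. Section \ref{sec3} proves the duality, and Section \ref{sec4} the upper and lower complexity bounds. Section \ref{sec5} shows that the factor $2$ is optimal, that the duality requires an inner product norm, and that it persists for a choice of pivots that yields LSQR. All data are real and all arithmetic is exact.

\section{Triangle Algorithm for Linear Systems} \label{sec2}
We use the terminology of \cite{Kal15,KLZ}.

\begin{definition}
Let $C$ be a closed convex set, $p$ a point, and $p'\in C$ with $p'\ne p$. A point $v\in C$ is a {\it pivot} at $p'$ if $\|p'-v\|\ge\|p-v\|$, and a {\it strict pivot} if $(p-p')^T(v-p)\ge0$. The point $p'$ is a {\it witness} for $(p,C)$ if $\|p'-v\|<\|p-v\|$ for all $v\in C$.
\end{definition}

The {\it distance duality} of \cite{Kal15} says that $p\notin C$ if and only if a witness exists. In \cite{KLZ} it is applied to the pair $(b,C_{A,r})$. We will also consider the pair $(0,E_\varepsilon)$, where
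\[
E_\varepsilon=\{z\in\mathbb R^n:\|Az-b\|\le\varepsilon\}.
\]
Here $A$ is an $m\times n$ matrix of any rank and $b\ne0$. Put $\Delta=\|Ax_*-b\|$. For $\varepsilon\ge\Delta$ the set $E_\varepsilon$ contains $x_*$, and its distance from the origin is $r_*(\varepsilon)\le\|x_*\|$.

Algorithm \ref{alg1} is Algorithm 2 of \cite{KLZ} with two additions. It maintains a vector $y$ with $A^Ty=x$, and it shortens the last step so that the residual does not fall below $\varepsilon$. Each step takes $O(mn)$ operations.

\begin{algorithm}[!htb]
\SetAlgoNoLine
\DontPrintSemicolon
\KwIn{$A$, $b\ne0$, an initial radius $\bar r>0$, a tolerance $0\le\varepsilon<\|b\|$.}
$x\gets0$, \ $y\gets0$, \ $r\gets\bar r$\;
\While{$\|b-Ax\|>\varepsilon$ and $A^T(b-Ax)\ne0$}{
$s\gets b-Ax$, \ $c\gets A^Ts$\;
\lIf{$r\|c\|-c^Tx<\frac12\|s\|^2$}{$r\gets\max\{s^Tb/\|c\|,\,2r\}$}
$d\gets rc/\|c\|-x$, \ $\alpha\gets\min\{1,\,c^Td/\|Ad\|^2\}$\;
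\lIf{$\|s-\alpha Ad\|<\varepsilon$}{decrease $\alpha$ to the value where $\|s-\alpha Ad\|=\varepsilon$}
$x\gets x+\alpha d$, \ $y\gets(1-\alpha)y+\alpha rs/\|c\|$\;
}
\caption{Triangle Algorithm with a certificate}\label{alg1}
\end{algorithm}

We write $x_k,y_k$ for the vectors after $k$ steps, and $\rho_k=\|b-Ax_k\|$.

\begin{prop}\label{prop1}
The point $rAc/\|c\|$ is a pivot at $Ax$ if and only if $r\|c\|-c^Tx\ge\frac12\|s\|^2$. In every step of Algorithm \ref{alg1} we have $c^Td\ge\frac12\|s\|^2$, $\alpha>0$, and the residual strictly decreases.
\end{prop}
\begin{proof}
The pivot condition reads $r\|c\|\ge\frac12(\|b\|^2-\|Ax\|^2)=\frac12\|s\|^2+c^Tx$. Note that $c^Td=r\|c\|-c^Tx$. If the radius has just been increased, then $c^Td\ge s^Tb-s^TAx=\|s\|^2$. In either case $s^TAd=c^Td>0$, which gives the remaining claims.
\end{proof}

\section{A Distance Duality in the Solution Space} \label{sec3}
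We work in a setting that covers both Algorithm \ref{alg1} and the Frank--Wolfe method. Let $f(x)=\phi(Ax)$, where $\phi:\mathbb R^m\to\mathbb R$ is convex and differentiable. A linear system corresponds to $\phi(w)=\frac12\|w-b\|^2$, and a general convex function to $A=I$. Given $x_k$, put
\[
s_k=-\nabla\phi(Ax_k),\qquad c_k=A^Ts_k=-\nabla f(x_k).
\]

\begin{definition}
A finite or infinite sequence $x_0=0,x_1,\dots$ is {\it admissible} if for each of its steps $c_k\ne0$, and there are $r_k>0$ and $\alpha_k\in[0,1]$ such that, with $d_k=r_kc_k/\|c_k\|-x_k$ and $g_k=c_k^Td_k$,
\begin{equation}\label{adm}
x_{k+1}=x_k+\alpha_kd_k,\qquad f(x_k)-f(x_{k+1})\ge\tfrac12\alpha_kg_k\ge0.
\end{equation}
\end{definition}

\begin{prop}\label{prop2}
The following sequences are admissible.

(i) The iterates of Algorithm \ref{alg1}, where $f(x)=\frac12\|Ax-b\|^2$ and we put $L=\|A\|^2$.

(ii) The Frank--Wolfe iterates on a ball $\|x\|\le r$, started at $0$, with the short step $\alpha_k=\min\{1,g_k/(L\|d_k\|^2)\}$, where $\nabla f$ is $L$-Lipschitz. The method stops at an optimal point if $c_k=0$ or $d_k=0$.

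In both cases $\|x_k\|\le r_k$, and every step other than a shortened last step of Algorithm \ref{alg1} satisfies
\begin{equation}\label{desc}
f(x_{k+1})\le f(x_k)-\alpha g_k+\tfrac L2\alpha^2\|d_k\|^2\quad\text{for all }\alpha\in[0,1].
\end{equation}
\end{prop}
\begin{proof}
The radii never decrease and each step forms a convex combination, so $\|x_k\|\le r_k$ and $g_k\ge0$. Let $M=\|Ad_k\|^2$ in case (i) and $M=L\|d_k\|^2$ in case (ii). Then $f(x_k+\alpha d_k)\le f(x_k)-\alpha g_k+\frac12\alpha^2M$. Since $\alpha_kM\le g_k$, we get (\ref{adm}). A step that is not shortened minimizes this upper bound over $[0,1]$, and $M\le L\|d_k\|^2$. This gives (\ref{desc}).
\end{proof}

With an admissible sequence we associate $y_0=0$, $T_0=0$ and
\[
\gamma_k=\frac{\alpha_kr_k}{\|c_k\|},\qquad y_{k+1}=(1-\alpha_k)y_k+\gamma_ks_k,\qquad T_{k+1}=(1-\alpha_k)T_k+\gamma_k.
\]
Then $T_k\ge0$. Since $x_{k+1}=(1-\alpha_k)x_k+\gamma_kc_k$, we also have $A^Ty_k=x_k$.

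\begin{theorem}\label{thm1} {\rm (Distance Duality in the Solution Space)}
Every admissible sequence satisfies
\begin{equation}\label{main}
y_k^Tw\ \ge\ \tfrac12\|x_k\|^2+T_k\big(f(x_k)-\phi(w)\big)\quad\text{for all }w\in\mathbb R^m.
\end{equation}
In particular,
\begin{equation}\label{wit}
f(z)\le f(x_k)\quad\Longrightarrow\quad\|z-x_k\|\le\|z\|.
\end{equation}
\end{theorem}
\begin{proof}
For $k=0$ both sides of (\ref{main}) vanish. Assume (\ref{main}) for some $k$. We omit the index $k$ and mark the index $k+1$ by a plus sign. First apply (\ref{main}) to $w=Ax^+$. As $f(x^+)\le f(x)$,
\begin{equation}\label{acute}
x^Tx^+=y^TAx^+\ge\tfrac12\|x\|^2\ge0.
\end{equation}
Now let $w$ be arbitrary. By (\ref{main}) and $f(x^+)\le f(x)$,
\begin{equation}\label{e1}
y^Tw+T\phi(w)\ge Tf(x^+)+\tfrac12\|x\|^2.
\end{equation}
By the convexity of $\phi$, and then by (\ref{adm}) with $\alpha g=c^T(x^+-x)$,
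\begin{equation}\label{e2}
s^Tw+\phi(w)\ge f(x)+c^Tx\ge f(x^+)+\tfrac12c^T(x+x^+).
\end{equation}
Since $\gamma c=x^+-(1-\alpha)x$,
\[
\gamma c^T(x+x^+)=\|x^+\|^2+\alpha x^Tx^+-(1-\alpha)\|x\|^2.
\]
Adding $1-\alpha$ times (\ref{e1}) to $\gamma$ times (\ref{e2}) therefore gives
\[
(y^+)^Tw+T^+\phi(w)\ge T^+f(x^+)+\tfrac12\|x^+\|^2+\tfrac\alpha2x^Tx^+.
\]
The last term is nonnegative by (\ref{acute}), which completes the induction. If $f(z)\le f(x_k)$, then (\ref{main}) with $w=Az$ gives $x_k^Tz\ge\frac12\|x_k\|^2$, and this is (\ref{wit}).
\end{proof}

\begin{cor}\label{cor1}
For every $A$, $b\ne0$ and $\bar r>0$, each iterate $x_k$ of Algorithm \ref{alg1} with $k\ge1$ is a witness for $(0,E_{\rho_k})$. Moreover,
\begin{equation}\label{cert}
\frac{\|x_k\|}2\ <\ \frac{b^Ty_k-\rho_k\|y_k\|}{\|A^Ty_k\|}\ \le\ r_*(\rho_k)\ \le\ \|x_k\|.
\end{equation}
In particular $\|x_k\|<2\|x_*\|$, whether or not $Ax=b$ is solvable.
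\end{cor}
\begin{proof}
Let $\|w-b\|\le\rho_k$. By Proposition \ref{prop1}, $w\ne Ax_{k-1}$ and $\gamma_{k-1}>0$. As $\phi$ is strictly convex, the first inequality in (\ref{e2}) is strict in the step that produces $x_k$. So (\ref{main}) is strict, and $y_k^Tw>\frac12\|x_k\|^2$. Taking $w=Az$ with $z\in E_{\rho_k}$ shows that $x_k$ is a witness. Minimizing over $w$ shows that for every $z\in E_{\rho_k}$,
\[
\tfrac12\|x_k\|^2<b^Ty_k-\rho_k\|y_k\|\le y_k^TAz\le\|A^Ty_k\|\,\|z\|.
\]
Since $\rho_k<\|b\|$, we have $A^Ty_k=x_k\ne0$, and the first two inequalities in (\ref{cert}) follow. The third holds because $x_k\in E_{\rho_k}$.
\end{proof}

\begin{remark}
The middle inequality in (\ref{cert}) holds for any vector $y$ with $A^Ty\ne0$. Thus $y_k$ is a certificate that can be checked with one matrix-vector product. Geometrically, it is the normal of a hyperplane that separates the whole ball of radius $\rho_k$ about $b$ from the ellipsoid $C_{A,\|x_k\|/2}$.
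\end{remark}

\section{Complexity Bounds Independent of the Radius} \label{sec4}

\subsection{Upper Bounds}
The usual analysis of a Frank--Wolfe step bounds $\|d_k\|$ by the diameter. Theorem \ref{thm1} lets us bound the ratio $\|d_k\|/g_k$ instead, and in this ratio the radius cancels.

\begin{prop}\label{prop3}
Let $x_0,\dots,x_k$, $k\ge1$, be an admissible sequence whose steps satisfy $\|x_j\|\le r_j$ and (\ref{desc}). If $z$ satisfies $g_j\ge f(x_j)-f(z)$ for all $j<k$, then
\begin{equation}\label{rate}
f(x_k)-f(z)\le\frac{4L\|z\|^2}{k+3}.
\end{equation}
\end{prop}
\begin{proof}
Let $h_j=f(x_j)-f(z)$ and $R=\|z\|$. We may assume $h_k>0$. Then $h_j>0$ for all $j\le k$, and $R>0$. Fix $j<k$ and omit this index. By convexity and (\ref{wit}),
\begin{equation}\label{u1}
h\le c^T(z-x)\le R\|c\|.
\end{equation}
We claim that
\begin{equation}\label{u2}
rh\le Rg.
\end{equation}
If $r\le R$, this follows from $h\le g$. If $r>R$, the two inequalities in (\ref{u1}) give
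\[
g=r\|c\|-c^Tx\ \ge\ r\|c\|-c^Tz+h\ \ge\ (r-R)\|c\|+h\ \ge\ \frac{rh}R.
\]
Using $\|x\|\le r$, then (\ref{u1}) and (\ref{u2}), we obtain
\[
\|d\|^2\le2r^2-\frac{2r\,c^Tx}{\|c\|}=\frac{2rg}{\|c\|}\le\frac{2R^2g^2}{h^2}.
\]
For $\beta\in[0,1]$ take $\alpha=\beta h/g\in[0,1]$ in (\ref{desc}). This gives
\[
h_{j+1}\le(1-\beta)h_j+\beta^2LR^2.
\]
With $\beta=1$ we get $h_1\le LR^2$. If $h_j\le4LR^2/(j+3)$, then $\beta=2/(j+3)$ gives $h_{j+1}\le4LR^2(j+2)/(j+3)^2\le4LR^2/(j+4)$.
\end{proof}

\begin{theorem}\label{thm2} {\rm (Frank--Wolfe on a Ball)}
Let $f:\mathbb R^n\to\mathbb R$ be convex with $L$-Lipschitz gradient. For every $r>0$, the Frank--Wolfe method with short steps on the Euclidean ball $\|x\|\le r$, started at $0$, satisfies (\ref{rate}) for all $k\ge1$ and all $z$ in the ball.
\end{theorem}
\begin{proof}
If $\|z\|\le r$, then $g_j\ge c_j^T(z-x_j)\ge f(x_j)-f(z)$. Apply Propositions \ref{prop2} and \ref{prop3}.
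\end{proof}

\begin{theorem}\label{thm3} {\rm (Complexity Bounds)}
For every $A$, $b\ne0$ and $\bar r>0$, Algorithm \ref{alg1} has the following properties.

(i) After $k\ge1$ steps, none of them shortened,
\[
\rho_k^2\le\|Az-b\|^2+\frac{8\|A\|^2\|z\|^2}{k+3}\quad\text{for all }z\in\mathbb R^n.
\]

(ii) If $\Delta\le\delta<\varepsilon<\|b\|$, it stops after at most $\big\lceil8\|A\|^2r_*(\delta)^2/(\varepsilon^2-\delta^2)\big\rceil$ steps. Its output satisfies $\|Ax-b\|=\varepsilon$ and $\|x\|<2r_*(\varepsilon)$.
\end{theorem}
\begin{proof}
Proof of (i): By Proposition \ref{prop1}, $g_j\ge f(x_j)\ge f(x_j)-f(z)$ for every $z$. Apply Propositions \ref{prop2} and \ref{prop3}.

Proof of (ii): As long as $\rho_k>\varepsilon$, the point $x_k$ is not a least-squares solution, so $c_k\ne0$, and no step has been shortened. Applying (i) to the least-norm point of $E_\delta$ shows that any such $k\ge1$ satisfies $k+3<8\|A\|^2r_*(\delta)^2/(\varepsilon^2-\delta^2)$. As $r_*(\delta)>0$, the bound on the number of steps follows. The last step ends with residual $\varepsilon$, and Corollary \ref{cor1} bounds the norm.
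\end{proof}

\begin{remark}
The standard bound in the setting of Theorem \ref{thm2} is $8Lr^2/(k+2)$. Theorem \ref{thm3}(ii) involves neither the radius nor $\|x_*\|$. For example, let $A=\mathrm{diag}(1,\sigma)$ and $b=(1,\varepsilon/2)^T$ with $\sigma,\varepsilon\in(0,1)$. Then $r_*(\varepsilon/2)\le1$, while $\|x_*\|\to\infty$ as $\sigma\to0$.
\end{remark}

\subsection{A Matching Lower Bound}
We next show that no initial radius improves the order of the bound. The iterates in our example zigzag, as those of steepest descent do \cite{Akaike}. For a finite radius, deviations from the zigzag are amplified, as they are along the slow trajectory constructed in \cite{Halbey}. We therefore select the right-hand side by a nested interval argument.

\begin{theorem}\label{thm4} {\rm (Lower Bound for Every Radius)}
There is an absolute constant $a>0$ with the following property. For all $k\ge1$, $R>0$ and $\bar r>0$ there is an invertible $2\times2$ system with $\|A\|=1$ and $\|x_*\|\le R$ on which Algorithm \ref{alg1}, run with $\varepsilon=0$, has
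\[
\rho_k\ge\frac{aR}{\sqrt k}.
\]
\end{theorem}
\begin{proof}
Multiplying $b$ and $\bar r$ by $\lambda>0$ multiplies all iterates by $\lambda$. For at least one $\lambda\in\{R/2,R/8\}$ we have $\bar r/\lambda\notin(\frac14,1)$. So it suffices to assume $\bar r\le\frac14$ or $\bar r\ge1$, and to find a system with $\|x_*\|\le2$ and $\rho_k^2\ge\eta/(2k)$, where $\eta>0$ is a sufficiently small absolute constant. The constants in $O(\cdot)$ below are absolute, and in particular independent of $\eta$.

{\it The systems.} Let $\mu=\eta/k$. For a parameter $\tau\in[\frac23,\frac32]$ put
\[
A=\mathrm{diag}(1,\sqrt\mu),\qquad x_*=(\mu\tau,1)^T,\qquad b=Ax_*.
\]
At a point $x=(\xi,\zeta)^T$ with $\zeta<1$ we have $c=(\mu\tau-\xi,\ \mu(1-\zeta))^T$. In terms of the {\it slope} $t=|\mu\tau-\xi|/(\mu(1-\zeta))$,
\begin{equation}\label{l1}
\|c\|=\mu(1-\zeta)\sqrt{1+t^2},\qquad \|s\|^2=\mu(1-\zeta)^2(1+\mu t^2).
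\end{equation}
At $x_0=0$ the slope is $\tau$. If $\bar r\le\frac14$, then $\bar r\sqrt{1+\tau^2}<\frac12$, so the first pivot test fails and the radius becomes $r=(1+\mu\tau^2)/\sqrt{1+\tau^2}$. If $\bar r\ge1$, put $r=\bar r$. In both cases $r$ is continuous in $\tau$, and $r\ge2/\sqrt{13}>\frac12$.

{\it One step.} For $j\le k$, call $x_j$ {\it regular} if $t_j\in[\frac23,\frac32]$ and $0\le\zeta_j\le6\mu j$. Consider a step with radius $r$ from a regular iterate. We have $|\xi|\le3\mu$ and $\|x\|=O(\eta)$. By (\ref{l1}),
\[
g=r\|c\|-c^Tx=r\mu\sqrt{1+t^2}\,(1+O(\eta)),\qquad \|s\|^2=\mu(1+O(\eta)).
\]
Since $r\sqrt{1+t^2}\ge\frac23$, the pivot test is passed and the radius remains $r$. Put $u=\zeta/r=O(\eta)$. The two coordinates of $d$ satisfy
\[
|d^{(1)}|=\frac{r\,(t+O(\mu))}{\sqrt{1+t^2}},\qquad d^{(2)}=\frac{r\,(1-u\sqrt{1+t^2})}{\sqrt{1+t^2}}\in(0,r].
\]
On $[\frac23,\frac32]$ we have $(1+t^2)^{3/2}/t^2\le\frac{\sqrt{13}}2\cdot\frac{13}4<6$. Hence, for small $\eta$,
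\[
\frac{rg}{\|Ad\|^2}\le\frac{rg}{|d^{(1)}|^2}=\mu\,\frac{(1+t^2)^{3/2}}{t^2}\,(1+O(\eta))\le6\mu.
\]
It follows that $\alpha<1$ and $0\le\zeta_{j+1}-\zeta_j\le\alpha r\le6\mu$. As $\alpha<1$, the vector $c_{j+1}$ is orthogonal to $d$, and so
\begin{equation}\label{l2}
t_{j+1}=\frac{d^{(2)}}{|d^{(1)}|}=\frac{1-u_j\sqrt{1+t_j^2}}{t_j+O(\mu)}.
\end{equation}

{\it Deviation from the zigzag.} For $0\le u\le\frac12$ let $\theta(u)$ be the unique positive root of $\theta^2=1-u\sqrt{1+\theta^2}$. By the implicit function theorem $\theta$ is smooth, and $\theta(0)=1$. Put $w_j=\ln(t_j/\theta(u_j))$. Since $u_{j+1}-u_j=O(\mu)$, taking logarithms in (\ref{l2}) gives
\[
w_{j+1}=-w_j+\ln\frac{1-u_j\sqrt{1+t_j^2}}{1-u_j\sqrt{1+\theta(u_j)^2}}+O(\mu).
\]
Because $u_j\ge0$, the logarithm is nonpositive when $w_j\ge0$ and nonnegative when $w_j\le0$. Thus there is an absolute constant $K$ such that, for a step from a regular iterate,
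\begin{equation}\label{l3}
w_j\ge0\ \Longrightarrow\ w_{j+1}\le-w_j+K\mu,\qquad w_j\le0\ \Longrightarrow\ w_{j+1}\ge-w_j-K\mu.
\end{equation}

{\it Choice of $\tau$.} Let $\omega_j=K\mu(k-j)\le K\eta$. We construct nonempty closed intervals $I_0\supseteq\dots\supseteq I_k$ such that on $I_j$ the iterates $x_0,\dots,x_j$ are regular and continuous in $\tau$, and $w_j$ maps $I_j$ onto $[-\omega_j,\omega_j]$. Since $w_0=\ln\tau$, we can take $I_0=[e^{-\omega_0},e^{\omega_0}]$, which lies in $[\frac23,\frac32]$ for small $\eta$.

Suppose $I_j$ is given and $j<k$. Then $x_{j+1}$ and $w_{j+1}$ are continuous on $I_j$. By (\ref{l3}), $w_{j+1}\le-\omega_{j+1}$ at a point where $w_j=\omega_j$, and $w_{j+1}\ge\omega_{j+1}$ at a point where $w_j=-\omega_j$. By the intermediate value theorem, $w_{j+1}$ maps some closed subinterval $I_{j+1}$ exactly onto $[-\omega_{j+1},\omega_{j+1}]$. On $I_{j+1}$ we have $0\le\zeta_{j+1}\le6\mu(j+1)$ and $t_{j+1}=\theta(u_{j+1})e^{w_{j+1}}=1+O(\eta)$. So $x_{j+1}$ is regular for small $\eta$.

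Finally take $\tau\in I_k$. By (\ref{l1}), $\rho_k^2\ge\mu(1-6\eta)^2\ge\eta/(2k)$.
\end{proof}

\begin{cor}\label{cor2}
(i) For all $k\ge1$, $R>0$ and $\bar r>0$, the supremum of $\rho_k$ for Algorithm \ref{alg1} with $\varepsilon=0$, over solvable systems with $\|A\|\le1$ and $\|x_*\|\le R$, lies between $aR/\sqrt k$ and $\sqrt8R/\sqrt k$.

(ii) There is an absolute constant $a'>0$ with the following property. For all $k\ge1$ and $L,r>0$ there is a convex quadratic $f$ on $\mathbb R^2$ with $L$-Lipschitz gradient for which the Frank--Wolfe method with exact line search on the disk $\|x\|\le r$, started at $0$, satisfies
\[
f(x_k)-\min_{\|x\|\le r}f(x)\ge\frac{a'Lr^2}k.
\]
\end{cor}
\begin{proof}
Part (i) combines Theorem \ref{thm4} with Theorem \ref{thm3}(i) for $z=x_*$. For (ii), take $\bar r=2$ in the construction above. The disk of radius $2$ contains $x_*$ and the radius never changes. So the iterates are those of Frank--Wolfe with exact line search for $f(x)=\frac12\|Ax-b\|^2$, whose minimum on the disk is $0$, and $f(x_k)\ge\eta/(4k)$. Now rescale $x$ and $f$.
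\end{proof}

\section{Scope of the Duality} \label{sec5}

\subsection{Optimality of the Factor 2}
The constant in Corollary \ref{cor1} cannot be lowered. In fact, no deterministic method can lower it using a number of matrix-vector products bounded in terms of the number of steps of Algorithm \ref{alg1}. The proof uses the standard adversary for such methods, see Nemirovsky \cite{Nem}. No bound on $\|A\|$ is imposed here.

\begin{theorem}\label{thm5}
Let $N\ge1$ and $\beta<2$. Consider a deterministic method that receives $b$ and $\varepsilon$, and accesses $A$ through at most $N$ products with $A$ or $A^T$. There are a solvable square system of order $2N+2$ and an $\varepsilon>0$ such that:

(i) Algorithm \ref{alg1} stops after one step, for every $\bar r$, with $\|x_1\|>\beta r_*(\varepsilon)$.

(ii) The output $\hat x$ of the method satisfies $\|A\hat x-b\|>\varepsilon$ or $\|\hat x\|>\beta r_*(\varepsilon)$.
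\end{theorem}
\begin{proof}
Let $\ell=N+1$. For $M,\Lambda\ge1$ let $B$ be an invertible lower bidiagonal $\ell\times\ell$ matrix with
\[
\|B\xi-e_1\|^2=(\xi_1-1)^2+M(\xi_1-M\xi_2)^2+\Lambda\sum_{j=2}^{\ell-1}(\xi_j-\xi_{j+1})^2.
\]
Let $\varepsilon^2=M/(M+1)$. We take $A=UBV^T$ and $b=U_1$, where $U$ and $V$ are $2\ell\times\ell$ matrices with orthonormal columns $U_j$ and $V_j$. Then $\|Ax-b\|=\|BV^Tx-e_1\|$.

We have $c_0=V_1$, and the radius in the first step is at least $\frac12$ by Proposition \ref{prop1}. The function $(\xi_1-1)^2+M\xi_1^2$ has minimum $\varepsilon^2$, attained only at $\xi_1=1/(M+1)=1-\varepsilon^2\le\frac12$. So Algorithm \ref{alg1} stops at $x_1=(1-\varepsilon^2)V_1$. On the other hand, $\xi=(1-\varepsilon)(1,1/M,\dots,1/M)^T$ has residual $\varepsilon$, so
\[
r_*(\varepsilon)\le r':=(1-\varepsilon)\sqrt{1+N/M^2}.
\]
As $M\to\infty$, $(1-\varepsilon^2)/r'\to2$. We may assume $\beta>0$, and we fix $M$ with $1-\varepsilon^2>\beta r'$. This proves (i).

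If $\xi_\ell=0$ and $\|B\xi-e_1\|\le\varepsilon$, then $|\xi_2|\le\sqrt{N/\Lambda}$. By the uniqueness of the minimizer above, $\xi_1\to1-\varepsilon^2$ as $\Lambda\to\infty$, uniformly over such $\xi$. Fix $\Lambda$ so that they all have $\xi_1>\beta r'$. For (ii) it now suffices to arrange $V_\ell^T\hat x=0$.

Fix a unit vector $U_1$, and assume without loss of generality that the method requests exactly $N$ products. When it submits its $i$-th vector $q_i$, choose $V_i$ and $U_{i+1}$ orthogonal to $q_1,\dots,q_i$ and to the earlier columns of $V$ and $U$, respectively. All columns chosen later will also be orthogonal to $q_i$. Since $B$ is lower bidiagonal, $Aq_i$ and $A^Tq_i$ are then determined by the columns chosen so far. At the end choose $V_\ell$ orthogonal to $V_1,\dots,V_N$, $q_1,\dots,q_N$ and $\hat x$. These are only $2\ell-1$ conditions.
\end{proof}

\subsection{Other Norms}
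The algorithm can be run with the ball of any norm $|\cdot|$ on $\mathbb R^n$, by replacing $rc/\|c\|$ with a maximizer $v$ of $c^Tv$ over $|v|\le r$. If the norm comes from an inner product, a change of variables shows that (\ref{wit}) holds in that norm. The converse reduces to a classical characterization of inner products by reflections, see Amir \cite{Amir}, whose short proof we include.

\begin{theorem}\label{thm6}
Suppose that for every invertible $A$, every $b\ne0$, every $r>0$ and every maximizer $v$ for which $Av$ is a pivot at $0$, the first iterate satisfies $|z-x_1|\le|z|$ for all $z\in E_{\rho_1}$. Then $|\cdot|$ comes from an inner product.
\end{theorem}
\begin{proof}
Let $|e|=1$, and choose $c$ with $c^Te=1=\max\{c^Tv:|v|\le1\}$. Let $z=w+te$, where $w\ne0$, $c^Tw=0$ and $t>\frac12$. As $z$ and $e$ are linearly independent, there is an invertible $A$ with $\|Ae\|=1$ and $\|Az\|^2\le2t-1$. Define $b$ by $A^Tb=c$, and let $r=\max\{1,\|b\|^2\}$. Then $v=re$ gives a pivot and $x_1=e$. Also,
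\[
\|Az-b\|^2=\|Az\|^2-2t+\|b\|^2\le\|b\|^2-1=\rho_1^2.
\]
Hence $|z-e|\le|z|$. Letting $t\downarrow\frac12$ gives $|w-e/2|\le|w+e/2|$, and replacing $w$ by $-w$ gives equality. By homogeneity, the linear map that fixes the hyperplane $c^Tw=0$ pointwise and sends $e$ to $-e$ is an isometry of $|\cdot|$.

The linear isometries of $|\cdot|$ form a compact group, so they preserve some inner product. With respect to it, the map just found is the orthogonal reflection along $e$, and the direction of $e$ is arbitrary. Any two distinct vectors of equal length in this inner product are exchanged by such a reflection. So $|\cdot|$ is a multiple of that length.
\end{proof}

\subsection{Other Pivots}
Theorem \ref{thm4} shows that the initial radius cannot accelerate the algorithm. A different choice of pivots can, and the duality survives. Starting from $x_0=0$, and while $c_k\ne0$, let $v_k$ be the vector of least norm whose image is a strict pivot at all iterates so far:
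\begin{equation}\label{lnp}
c_j^Tv_k\ge s_j^Tb,\qquad j=0,\dots,k.
\end{equation}
Let $x_{k+1}$ minimize the residual on the segment from $x_k$ to $v_k$. Part (i) below restates the known fact that LSQR \cite{PS} is obtained from Craig's method by residual smoothing \cite{ZW}. The identities behind it go back to Hestenes and Stiefel \cite{HS}.

\begin{theorem}\label{thm7}
With the pivots (\ref{lnp}) the following hold.

(i) $x_k$ is the LSQR iterate, that is, it minimizes the residual over $\mathcal K_k=\mathrm{span}\{(A^TA)^jA^Tb:0\le j<k\}$.

(ii) If $\rho_k\le\varepsilon<\rho_{k-1}$, the point $x=\sum_{j<k}(\rho_j^2-\varepsilon^2)c_j/\|c_j\|^2$ lies on the segment from $x_{k-1}$ to $x_k$, and equals $x_k$ when $\varepsilon=\rho_k$. It is a witness for $(0,E_\varepsilon)$, so $\|x\|<2r_*(\varepsilon)$.
\end{theorem}
\begin{proof}
Proof of (i): Let $x_j$ denote the LSQR iterates. We show that they follow the stated rule. Suppose $c_0,\dots,c_k\ne0$. Since $c_j\in\mathcal K_{j+1}$ and $c_j\perp\mathcal K_j$, these vectors form an orthogonal basis of $\mathcal K_{k+1}$. Since $s_i\perp A\mathcal K_i$, we have $s_i^Tb=s_i^Ts_j=\rho_i^2$ for $j\le i$. Hence
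\begin{equation}\label{coord}
c_j^Tx_i=s_j^T(b-s_i)=\rho_j^2-\rho_i^2,\qquad j\le i.
\end{equation}
By orthogonality, $v_k=\sum_{j\le k}\rho_j^2c_j/\|c_j\|^2$. Comparing coordinates gives $x_{k+1}=(1-\alpha)x_k+\alpha v_k$ with $\alpha=1-\rho_{k+1}^2/\rho_k^2\in[0,1]$. The segment lies in $\mathcal K_{k+1}$, where $A$ is injective, so $x_{k+1}$ is its unique point of least residual.

Proof of (ii): Write $\varepsilon^2=(1-\lambda)\rho_{k-1}^2+\lambda\rho_k^2$. By (\ref{coord}), $x=(1-\lambda)x_{k-1}+\lambda x_k$, and by convexity $x\in E_\varepsilon$. For $z\in E_\varepsilon$ and $j<k$,
\[
c_j^Tz=s_j^Tb+s_j^T(Az-b)\ge\rho_j^2-\rho_j\varepsilon>\tfrac12(\rho_j^2-\varepsilon^2).
\]
Multiplying by $(\rho_j^2-\varepsilon^2)/\|c_j\|^2>0$ and summing gives $x^Tz>\frac12\|x\|^2$.
\end{proof}

\begin{remark}
For solvable systems LSQR needs only $O(\|A\|\|x_*\|/\varepsilon)$ steps \cite{Nem}. The closest earlier result to (ii) that we know is Yuan's theorem \cite{Yuan}: for a strictly convex quadratic, conjugate gradients truncated at the boundary of a ball attain at least half of the best decrease in that ball. For least squares, (ii) says more, namely that $x$ has a smaller residual than every point of norm at most $\|x\|/2$. Half of the best decrease then follows by convexity.
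\end{remark}

\section*{Concluding Remarks}
The Triangle Algorithm searches for witnesses in the range of $A$, and at every step it produces one in the domain of $A$. As a result, the norm of its output and its worst-case number of steps are governed by the approximate solutions of the system and not by the ball in which it is run. The same holds for the Frank--Wolfe method with short steps from the center of a Euclidean ball.

Our upper bounds do not cover exact line search for non-quadratic functions, which can violate (\ref{adm}). Our lower bound uses a carefully chosen right-hand side, because deviations from the slow zigzag are amplified. It would be interesting to know if this instability makes the Triangle Algorithm faster than steepest descent for typical right-hand sides, as the experiments mentioned in \cite{KLZ} suggest.

\end{document}
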